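# What Does a Teacher's Freedom Cost a Quantum Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Castro's framework for quantum exact learning, a teacher may choose among several valid answers to a query. We determine the worst-case cost of this choice, up to factors polylogarithmic in the number $M$ of inequivalent queries. Every learnable class of $N$ concepts can be learned with $O(\sqrt{M\log M}\,\log N)$ query superpositions, however many answers a query has. Under Castro's test property, $O(\sqrt{M\log N})$ suffice. Both upper bounds assume that teacher calls can be inverted, as they can for involution teachers. Our main result is that the larger bound is optimal. For all $N\ge M$, some class of at most $N$ concepts requires $\min\{M,\sqrt M\log N\}/\mathrm{polylog}(M)$ query superpositions, although each query has only two answers and the teachers are involutions. In particular, $2^{\sqrt M}$ concepts can force a nearly linear number of queries, whereas with the test property $O(M^{3/4})$ are enough.

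## 1 Introduction

A basic question in quantum learning is how many oracle calls are needed to identify one of $N$ concepts when $M$ different queries are available. For membership queries this is the oracle identification problem of Ambainis et al. [3]. Kothari [12] settled it: for $M<N\le 2^M$ the worst case is
$$\Theta\left(\sqrt{\frac{M\log N}{\log(M/\log N)+1}}\right).\tag{1}$$
Arunachalam, Gilani and Mande [4] recently found the largest separations between quantum and classical membership queries. In all this work the target determines every answer.

Castro [10] extended quantum exact learning to arbitrary protocols, where it need not. In terms of his general halving dimension $d\le M$, he proved a lower bound of $\Omega(\sqrt d)$ and an upper bound of $O(\sqrt d\,\log N\log\log N)$. The upper bound requires the *test property*: consistency with any given answer can be checked with one query. For the remaining protocols his upper bound is the classical $O(d\log N)$.

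We address two questions. The first is whether (1) extends to all protocols. In Sect. 4.1 we show that it fails even for membership queries on partially defined concepts, where the teacher answers freely at undefined points. There the worst case is at least $\min\{M,\sqrt M\log N\}$, up to polylogarithmic factors, for every $N\ge M$ (Theorem 10).

The second question is what can be guaranteed without the test property. In Sect. 4.2 we prove an upper bound of $O(\sqrt{M\log M}\,\log N)$ for every protocol, assuming that teacher calls can be inverted (Theorem 13). With the test property it improves to $O(\sqrt{M\log N})$ (Theorem 14). In Sect. 5 we combine these results. Up to polylogarithmic factors, dropping the test property multiplies the worst-case cost by $\sqrt{\log N}$ throughout the range $M\le N\le 2^{\sqrt M}$.

The closest earlier lower bounds concern unambiguous certificates. Cheat sheets give functions whose quantum query complexity is nearly quadratic in the width of these certificates [1, 7]. However, a cheat sheet has a separate cell for each address, and it needs so many cells to resist Grover search that it does not beat $\sqrt{M\log N}$. Our main step is a sheet of nearly linear size. Its cells overlap, and their contents are encoded so that a used cell looks like an unused one.

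## 2 Preliminaries

### 2.1 Basic Definitions

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. The set of Boolean functions on $\{0,1\}^n$ is $B_n$, and a concept class is a subset of $B_n$.

A *partial assignment* is a string $\rho\in\{0,1,*\}^m$. A binary string *fits* $\rho$ if it agrees with $\rho$ wherever $\rho$ is not $*$. Two partial assignments *conflict* if, at some position, one is 0 and the other is 1. A *$b$-certificate* of a total Boolean function is a partial assignment such that every string fitting it has value $b$.

### 2.2 Quantum Query Complexity

For a possibly partial function $F$ on strings over a finite alphabet, $Q(F)$ is the number of quantum queries needed to compute it with error at most $1/3$. We use the following known results.

**Theorem 1** (Lee et al. [13, Thm. 1.1, Sect. 3, Lemma 5.2]).

*(a) Suppose that vectors $u_{y,j},v_{y,j}$ satisfy*
$$\sum_{j:\,y_j\ne y'_j}\langle u_{y,j}|v_{y',j}\rangle=1\quad\text{whenever }F(y)\ne F(y').$$
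*If $\sum_j\|u_{y,j}\|^2$ and $\sum_j\|v_{y,j}\|^2$ are at most $W$ for all $y$ in the domain, then $Q(F)=O(W)$.*

*(b) If $G$ is a total and $g$ a partial Boolean function, their block composition satisfies $Q(G\circ g)=\Omega(Q(G)Q(g))$.*

**Theorem 2** (Lee and Roland [14, Thm. 1.1], with $\delta=3/4$). *An algorithm that computes $(F(x_1),\dots,F(x_\ell))$ with probability at least $2^{-\ell/5}$, for all $x_1,\dots,x_\ell$ in the domain of $F$, makes $\Omega(\ell\,Q(F))$ queries.*

**Theorem 3** (Aaronson, Ben-David and Kothari [1], the function BKK). *There is a constant $c\ge1$ such that, for all large $n$, some total Boolean function $G_n$ on $n^2$ bits has the following properties. Every input fits a certificate specifying at most $n\log^c n$ positions, and $Q(G_n)\ge n^2/\log^c n$.*

We also use the search lower bound [8]. Computing OR on $r$-bit strings of weight at most one takes $\Omega(\sqrt r)$ queries. For $r\ge2$, so does identifying an $r$-bit string of weight one.

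## 3 Protocols and Answer Strings

### 3.1 Protocols and Teachers

We recall the model of [10]. A protocol $P$ gives each query a finite set of valid answers. To each query and valid answer it assigns the set of functions in $B_n$ *consistent* with them. Every function is consistent with at least one answer to each query. Two queries are *equivalent* if their answers have the same family of consistent sets.

The protocol has the *test property* if, for each consistent set $\sigma$, there is a query each of whose consistent sets is either contained in $\sigma$ or disjoint from it.

A *teacher* for $f$ is a unitary $T$ that maps each basis query to a superposition of valid answers consistent with $f$. It is a *permutation teacher* if it maps basis states to basis states, and an *involution teacher* if $T^2=I$.

We write $QC(C,P)$ for the least number of query superpositions with which a learner identifies each $f\in C$, with probability at least $2/3$, against each teacher for $f$. We allow calls to both $T$ and $T^{-1}$. For involution teachers this adds nothing to the model of [10]. Our upper bounds use the inverse. Our lower bounds use only permutation teachers that are involutions, so they hold under either convention.

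### 3.2 Answer Strings

**Definition 4.** *The* size *of $P$ is its number $M$ of equivalence classes of queries. Fix representatives $q_1,\dots,q_M$.*

1. *An* answer string *$y$ consists of a valid answer $y_j$ to each $q_j$. It* fits *$f$ if $f$ is consistent with all these answers.*
2. *A query* separates *two concepts if none of its answers is consistent with both.*
3. *A class is* identifiable *if every two of its concepts are separated by some query.*

Two concepts that are not separated have a common teacher, so only identifiable classes are learnable. An identifiable class $C$ can be learned by asking each representative once. Let $\mathrm{id}_C$ be the partial function that maps an answer string to the unique concept of $C$ that it fits.

A teacher need not commit to an answer string, but the learner can act as if it had. The argument uses oracle purification, as in Zhandry [18].

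**Lemma 5.** *For every identifiable class, $QC(C,P)\le 2Q(\mathrm{id}_C)$.*

*Proof.* Keep registers $R_1,\dots,R_M$, initially $|q_1\rangle,\dots,|q_M\rangle$, and run an optimal algorithm for $\mathrm{id}_C$. When it queries position $j$, apply $T$ to $R_j$, add the contents of $R_j$ to its answer register, and apply $T^{-1}$ to $R_j$. With swaps controlled by $j$, this takes two calls.

The simulated query equals $(T^{\otimes M})^{-1}E\,T^{\otimes M}$, where $E$ is the controlled addition. The algorithm's other gates do not act on the registers $R_j$, so consecutive conjugations cancel. The output is therefore distributed as if we applied $T^{\otimes M}$ once, at the start, and afterwards used these registers only as controls. They could then be measured at the start, giving an answer string that fits the target. ∎

### 3.3 The Don't-Care Protocol

Our lower bounds use a protocol $P_M$ of size $M$. Concepts are partial assignments $\rho\in\{0,1,*\}^M$. Query $j$ is answered with $\rho_j$, or with either bit if $\rho_j=*$. Classical learning with such undefined points is studied in [2, 9].

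Formally, encode $\rho$ by a Boolean function $f$ for which $f(j,0)=1$ means that position $j$ is specified, and $f(j,1)$ is then its value. Query $(j,b)$ has answers $(j,0)$ and $(j,1)$. Answer $(j,b')$ is consistent with $f$ when $f(j,0)=0$ or $f(j,1)=b\oplus b'$. This is a quantum protocol in the sense of [10, Def. 1].

A class is identifiable under $P_M$ exactly when its members pairwise conflict. For every $y$ that fits the target, the map $|j,b\rangle\mapsto|j,b\oplus y_j\rangle$ is a permutation teacher and an involution. Hence
$$QC(C,P_M)\ge Q(\mathrm{id}_C).\tag{2}$$

## 4 The Query Complexity of Protocols of a Given Size

### 4.1 A Lower Bound for Two-Answer Protocols

Consider an algorithm that makes $t$ queries to a binary string $(x,z)$, where $x$ is fixed and $z\in\{0,1\}^m$. Defer all measurements to the end. Let $\psi_i(z)$ be the state after $i$ steps, each consisting of a query followed by a fixed unitary.

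Put $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. Each step has degree at most one in the signs $(-1)^{z_j}$, so
$$\psi_i(z)=\sum_{|S|\le i}\chi_S(z)\,\hat\psi_i(S).$$
By Parseval's identity, $\pi_i(S)=\|\hat\psi_i(S)\|^2$ is a probability distribution.

We can sample from $\pi_i$ with $i$ queries to $x$ alone. Hold $z$ in uniform superposition in a work register, run $i$ steps, and measure that register in the Hadamard basis. This is Zhandry's way of recording queries [18].

A $2t$-wise independent string looks uniform to a $t$-query algorithm [17]. The next lemma needs much less independence when the dependence is confined to a set that the recorded queries rarely meet in many places. Its proof is a hybrid argument in the style of [8].

**Lemma 6.** *Let $s\subseteq[m]$ and let $J\ge1$ be an integer. Let $\mu$ be a distribution on $\{0,1\}^m$ such that $\mathbb E_\mu\chi_S=0$ for every nonempty $S$ with $|S\cap s|\le2J$. Put*
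$$\beta=\max_{i\le t}\ \pi_i\big(\{S:|S\cap s|\ge J\}\big).$$
*Let $p_\mu$ and $p_U$ be the probabilities of an output event when $z$ is drawn from $\mu$ and from the uniform distribution $U$. Then*
$$\sqrt{p_\mu}\le\sqrt{p_U}+2t\sqrt\beta .$$

*Proof.* For a vector-valued function $\phi$, write $\|\phi\|_\mu^2=\mathbb E_\mu\|\phi(z)\|^2$, and define $\|\phi\|_U$ likewise. Call $\phi$ *low* if all its Fourier terms have $|S\cap s|\le J$. The symmetric difference of two such sets meets $s$ in at most $2J$ positions. All cross terms therefore vanish under $\mu$, and
$$\|\phi\|_\mu=\|\phi\|_U\quad\text{for every low }\phi.\tag{3}$$

Let $\phi_i$ be the part of $\psi_i$ with $|S\cap s|<J$, and let $r_i=\psi_i-\phi_i$. Then $r_0=0$ and $\|r_i\|_U\le\sqrt\beta$. Let $A_i(z)$ be the unitary of step $i$, and put
$$e_i=r_i-A_ir_{i-1}=A_i\phi_{i-1}-\phi_i .$$
The first expression gives $\|e_i\|_U\le2\sqrt\beta$. The second shows that $e_i$ is low, because $A_i$ has degree at most one. By (3), $\|e_i\|_\mu\le2\sqrt\beta$.

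Since $A_i(z)$ is unitary for every $z$, we get $\|r_i\|_\mu\le\|r_{i-1}\|_\mu+2\sqrt\beta$. Thus $\|r_t\|_\mu\le2t\sqrt\beta$.

Let $\Pi$ be the projector of the output event. The function $\Pi\phi_t$ is low and consists of some of the Fourier terms of $\Pi\psi_t$. Hence
$$\sqrt{p_\mu}\le\|\Pi\phi_t\|_\mu+\|r_t\|_\mu=\|\Pi\phi_t\|_U+\|r_t\|_\mu\le\sqrt{p_U}+2t\sqrt\beta.\qquad∎$$

Next we choose the overlapping cells and the code in which their contents will be written.

**Lemma 7.** *Let $\ell,J,m$ be positive integers with $J\ge\ell+2$ and $m\ge16J$.*

1. *There is a $4J\times16J$ matrix $\Gamma$ over $\mathbb F_2$ in which every nonempty sum of distinct rows has weight greater than $2J$. In particular, $\Gamma$ is surjective.*
2. *There are sets $s_\alpha\subseteq[m]$ of size $16J$, indexed by $\alpha\in\{0,1\}^\ell$, with the following property. For every $S\subseteq[m]$ with $|S|\le m/100$, fewer than $m$ indices $\alpha$ satisfy $|S\cap s_\alpha|\ge J$.*

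*Proof.* Choose $\Gamma$ uniformly. By Hoeffding's inequality, a fixed nonempty sum of rows has weight at most $2J$ with probability at most $e^{-9J/2}$. Since $2^{4J}e^{-9J/2}<1$, the first claim follows.

Choose the sets $s_\alpha$ uniformly and independently. For fixed $S$ and $\alpha$,
$$\Pr\big[|S\cap s_\alpha|\ge J\big]\le\binom{16J}{J}100^{-J}\le(16e/100)^J\le2^{-J}.$$
So the probability that some $S$ has $m$ such indices is at most $2^m2^{\ell m}2^{-Jm}<1$. ∎

**Definition 8.** *A* cover *of a partial Boolean function $F$ is a pair of families $\mathcal R_0,\mathcal R_1$ of partial assignments such that:*

1. *every $x\in F^{-1}(b)$ fits a member of $\mathcal R_b$;*
2. *every member of $\mathcal R_0$ conflicts with every member of $\mathcal R_1$.*

*Its size is $|\mathcal R_0|+|\mathcal R_1|$.*

A cover need not be an identifiable class, because members of the same family may be compatible. The next theorem repairs this at logarithmic cost. The idea of storing certificates at an address computed by copies of $F$ is due to [1]. Planted orthogonal arrays, which our codewords resemble, are used for quantum lower bounds in [6].

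**Theorem 9.** *Let $k$ be sufficiently large, and let $F$ be a nonconstant partial Boolean function on $k$ bits with a cover of size at most $2^\lambda$, where $\lambda\ge2$ is an integer. There are $M=O(k\log k)$ and an identifiable class $C\subseteq\{0,1,*\}^M$ such that*
$$\log|C|=O(\lambda\log k)\qquad\text{and}\qquad Q(\mathrm{id}_C)=\Omega(Q(F)\log k).$$

*Proof.* There are only $3^k$ partial assignments, so we may assume $\lambda\le2k$. Set
$$\ell=40\lceil\log k\rceil,\qquad J=\ell\lambda,\qquad m=100\ell k .$$
Lemma 7 applies and provides $\Gamma$ and the sets $s_\alpha$. The $M=\ell k+m$ positions form $\ell$ *blocks* of length $k$ and a *sheet* of length $m$.

*The class.* Consider a tuple $\rho=(\rho_1,\dots,\rho_\ell)$ of members of the cover. Its *address* is the string $\alpha\in\{0,1\}^\ell$ with $\rho_i\in\mathcal R_{\alpha_i}$. There are at most $2^J$ tuples, so we can give them distinct names $\nu(\rho)\in\mathbb F_2^{4J}$.

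The class $C$ has one concept for each pair $(\rho,v)$ with $v\in\mathbb F_2^{16J}$ and $\Gamma v=\nu(\rho)$. This concept equals $\rho_i$ on block $i$. On the sheet it equals $v$ on $s_\alpha$, listed in increasing order, and is $*$ elsewhere.

The vector $v$ determines $\rho$, so $|C|\le2^{16J}$. Two concepts with different addresses conflict in a block. Two distinct concepts with the same address $\alpha$ have different vectors $v$, so they conflict on $s_\alpha$. Thus $C$ is identifiable.

*What a learner must do.* Let $\mathcal A$ compute $\mathrm{id}_C$ with $t\ge1$ queries. We show that $t=\Omega(\ell\,Q(F))$. Since $Q(F)\le k$, we may assume $t\le\ell k=m/100$.

Fix $x=(x_1,\dots,x_\ell)$ with every $x_i$ in the domain of $F$, and let $\alpha=(F(x_1),\dots,F(x_\ell))$. Choose a tuple $\rho$ of address $\alpha$ such that each $x_i$ fits $\rho_i$. Let $\mu$ be uniform on the sheets $z$ with $\Gamma(z|_{s_\alpha})=\nu(\rho)$.

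For each such sheet, $(x,z)$ fits a concept of address $\alpha$. So, under $\mu$, the output of $\mathcal A$ has address $\alpha$ with probability at least $2/3$.

Moreover, $\mathbb E_\mu\chi_S=0$ unless $S\subseteq s_\alpha$ and the indicator of $S$ is a sum of rows of $\Gamma$. A nonempty set of this kind has more than $2J$ elements. Lemma 6 therefore applies with $s=s_\alpha$, and gives
$$\sqrt{2/3}\le\sqrt{p_U}+2t\sqrt\beta .$$
Hence at least one of the following holds for $x$.

- (i) With a uniform sheet, $\mathcal A$ outputs a concept of address $\alpha$ with probability at least $1/4$.
- (ii) For some $i\in[t]$, a set $S$ drawn from $\pi_i$ satisfies $|S\cap s_\alpha|\ge J$ with probability at least $1/(64t^2)$.

*Computing the address.* Consider the following algorithm, which queries only $x$ and does not depend on $\rho$. It performs one of two experiments, each with probability $1/2$.

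1. Run $\mathcal A$ with a uniformly random sheet, and return the address of its output.
2. Choose $i\in[t]$ uniformly and sample $S$ from $\pi_i$. Return a uniformly random $\alpha'$ with $|S\cap s_{\alpha'}|\ge J$, if there is one.

The sampled set has size at most $t\le m/100$, so the second experiment chooses among fewer than $m$ addresses. For every $x$, this algorithm makes at most $t$ queries and returns $\alpha$ with probability at least
$$\min\left\{\frac18,\ \frac1{128\,t^3m}\right\}\ge m^{-4}.$$
For large $k$ we have $m\le k^2$, so $m^{-4}\ge k^{-8}\ge2^{-\ell/5}$. Theorem 2 gives $t=\Omega(\ell\,Q(F))$. ∎

It remains to supply hard functions with small covers.

**Theorem 10.** *There is a constant $c'$ such that, for all $N\ge M\ge2$, some identifiable class $C$ of at most $N$ concepts satisfies*
$$QC(C,P_M)=\Omega\left(\frac{\min\{M,\ \sqrt M\log N\}}{\log^{c'}M}\right).$$
*This holds even if all teachers are permutation teachers and involutions.*

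*Proof.* Let $G_n$ and $c$ be as in Theorem 3. Compose $G_n$ with OR on $r$-bit strings of weight at most one. The resulting function $F$ has $k=n^2r$ variables. By Theorem 1(b),
$$Q(F)=\Omega\big(n^2\sqrt r/\log^c n\big)=\Omega\big(n\sqrt k/\log^c n\big).\tag{4}$$

To form $\mathcal R_b$, take the $b$-certificates of $G_n$ that specify at most $n\log^c n$ positions. Replace each 0 by $r$ zeros and each $*$ by $r$ stars. Replace each 1, in all possible ways, by a single 1 and $r-1$ stars.

Certificates for different values of a total function conflict, and this replacement preserves conflicts. So we obtain a cover of $F$. A member is described by at most $n\log^c n$ choices among $n^2(r+1)\le2k$ options. Hence we can take
$$\lambda=O(n\log^c n\,\log k).\tag{5}$$

We may assume that $M$ is large. Put
$$\Lambda=\min\{\log N,\sqrt M\},\qquad n=\lfloor\Lambda/\log^{c+3}M\rfloor .$$
If $n$ is too small for Theorem 3, then $\Lambda=O(\log^{c+3}M)$. In that case the $M$ strings of weight one, which need $\Omega(\sqrt M)$ queries, prove the claim.

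Otherwise let $r=\lfloor M/(n^2\log^2M)\rfloor$. Then $r\ge1$ and $k=\Theta(M/\log^2M)$. Apply Theorem 9 to $F$. The resulting class uses $O(M/\log M)$ positions, and we pad it with stars to length $M$. By (5),
$$\log|C|=O(n\log^{c+2}M)=O(\Lambda/\log M),$$
so $|C|\le N$. Finally, (2) and (4) give $QC(C,P_M)=\Omega(\Lambda\sqrt M/\log^{2c+4}M)$. ∎

### 4.2 Upper Bounds for Arbitrary Protocols

We design classical decision trees and speed them up by guessing their branches. This method is due to Lin and Lin [15], with extensions to larger alphabets and weights in [5, 11]. We prove the version that we need.

In a *weighted tree*, each internal node reads one position of the input and branches according to a partition of the possible symbols. Empty parts are allowed. One branch is marked as *expected*, and the node has a weight $w\in(0,1]$. The expected branch costs $w$, and every other branch costs $1/w$.

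**Lemma 11.** *If a weighted tree computes $F$ at total cost at most $W$ on every input in the domain, then $Q(F)=O(W)$.*

*Proof.* Consider a node of weight $w$. Number its branches $0,1,2,\dots$, with 0 the expected one. Take orthonormal vectors $e_1,e_2,e_3,g_1,g_2,\dots$, using orthogonal spaces for different nodes. For $b\ge1$, put
$$u_0=\sqrt w\,e_1,\qquad u_b=e_2/\sqrt w+e_3+g_b,$$
$$v_0=\sqrt w\,e_2,\qquad v_b=e_1/\sqrt w+e_3-g_b.$$
Then $\langle u_b|v_{b'}\rangle$ is 0 if $b=b'$ and 1 otherwise. Each squared norm is at most three times the cost of its branch.

Let $u_{y,j}$ be the sum of the vectors $u_b$ over the branches that $y$ takes at nodes reading position $j$. Define $v_{y,j}$ in the same way.

If $F(y)\ne F(y')$, the only node that contributes to the inner products is the one where the two paths diverge. It contributes 1, and $y$ and $y'$ differ at the position it reads. Theorem 1(a) now applies with bound $3W$. ∎

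When a query has many answers, the learner cannot hope to guess which one it will receive. The next lemma lets it guess a set of concepts that the answer will rule out, and makes a wrong guess correspondingly informative.

**Lemma 12.** *Let $P$ have size $M$, let $V$ be identifiable with $|V|\ge2$, and put $L=2\sqrt{M\ln(8M)}$. There are a query $q_j$, numbers $0<p\le\theta\le1$ with $p\theta\ge L^{-2}$, and a set $H\subseteq V$ with $|H|\ge p|V|$, such that every answer to $q_j$ rules out either all of $H$ or at least $\theta|V|$ members of $V$.*

*If each query has at most two answers, this holds with $L=2\sqrt M$.*

*Proof.* Choose $f,g\in V$ uniformly and independently. They differ with probability at least $1/2$, so some $q_j$ separates them with probability at least $1/(2M)$. Fix this query.

Suppose first that it has two answers, which rule out fractions $p\le\theta$ of $V$. No concept is ruled out by both, so the probability of separation is $2p\theta$. Thus $p\theta\ge1/(4M)$, and we let $H$ be the set ruled out by the first answer.

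In general, put $\eta=1/\sqrt{8M}$. If every answer rules out at least $\eta|V|$ concepts, take $p=\theta=\eta$ and $H=V$.

Otherwise, the set $K\subseteq V$ ruled out by some answer has $|K|<\eta|V|$. Every separated pair has a member in $K$. Let $\delta(f)$ be the fraction of $V$ that $q_j$ separates from $f$, and define
$$H_\theta=\{f\in K:\delta(f)\ge\theta\},\qquad p(\theta)=|H_\theta|/|V|.$$
By symmetry between $f$ and $g$,
$$\int_0^1p(\theta)\,d\theta=\Pr[f\in K\text{ and }q_j\text{ separates }f,g]\ge\frac1{4M}.$$
Since $p(\theta)<\eta$, the interval $[0,\eta]$ contributes at most $1/(8M)$. Hence some $\theta\in[\eta,1]$ satisfies
$$\theta\,p(\theta)\ge\frac1{8M\ln(1/\eta)}=L^{-2}.$$
Take $H=H_\theta$ and $p=p(\theta)<\eta\le\theta$. An answer that does not rule out all of $H$ is consistent with some $f\in H$. It then rules out every concept that $q_j$ separates from $f$, and $V$ contains at least $\theta|V|$ of these. ∎

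**Theorem 13.** *Let $C$ be identifiable under a protocol $P$ of size $M\ge2$. With inverse calls allowed,*
$$QC(C,P)=O\big(\sqrt{M\log M}\,\log|C|\big).$$
*If each query has at most two answers, then $QC(C,P)=O(\sqrt M\log|C|)$.*

*Proof.* We build a weighted tree for $\mathrm{id}_C$. Each node has a candidate set $V$, starting with $V=C$. While $|V|\ge2$, apply Lemma 12, read position $j$, and use the weight $w=\sqrt{p/\theta}$.

The expected branch consists of all answers that rule out the whole of $H$, and it leads to $V\setminus H$. Every other answer has its own branch, which leads to the candidates consistent with it. Each branch shrinks $V$, and the target is never removed.

The expected branch costs $p/\sqrt{p\theta}\le Lp$ and decreases $\ln|V|$ by at least $p$. Any other branch costs $\theta/\sqrt{p\theta}\le L\theta$ and decreases $\ln|V|$ by at least $\theta$. So the total cost is at most $L\ln|C|$. Lemmas 11 and 5 finish the proof. ∎

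Under the test property, the problem reduces to ordinary oracle identification over a larger alphabet.

**Theorem 14.** *Let $C$ be identifiable under a protocol $P$ of size $M$ that has the test property. With inverse calls allowed, $QC(C,P)=O(\sqrt{M\log|C|})$.*

*Proof.* Let $\mathcal P_j$ be the finest partition of $B_n$ in which every consistent set of $q_j$ lies within one part. Whichever answer the teacher chooses, it reveals the part containing the target.

Distinct $f,g\in C$ lie in different parts of some $\mathcal P_j$. Indeed, a query separating them has a consistent set $\sigma$ that contains $f$ but not $g$. If $q_j$ tests $\sigma$, then $\sigma$ is a union of parts of $\mathcal P_j$.

We may assume $1\le\log|C|\le M$, since $M$ queries always suffice. Read positions $1,\dots,M$ in order and branch on the revealed part. Mark as expected a part containing the largest number of remaining candidates. Every other branch at least halves the candidates, so a path has at most $\log|C|$ such branches.

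With the constant weight $w=\sqrt{\log|C|/M}$, the cost is at most
$$Mw+\log|C|/w=2\sqrt{M\log|C|}.$$
Apply Lemmas 11 and 5. ∎

## 5 The Price of the Test Property

We can now compare the two worst cases for all values of the parameters. In the next theorem, $\tilde\Theta$ hides factors polylogarithmic in $M$.

**Theorem 15.** *Let $M,N\ge2$ and allow inverse calls. The maximum of $QC(C,P)$, over protocols of size at most $M$ and identifiable classes of at most $N$ concepts, is*
$$\tilde\Theta\big(\min\{\sqrt N,\ \sqrt M\,\log N,\ M\}\big).$$
*The same holds for protocols with two answers per query. For protocols with the test property, the maximum is*
$$\tilde\Theta\big(\min\{\sqrt N,\ \sqrt{M\log N},\ M\}\big).$$

*Proof.* For $N\le M$ the lower bounds follow from search with membership queries. For $N>M$ they follow from Theorem 10 and from (1).

By Theorems 13 and 14 and the trivial bound $M$, only the upper bound in terms of $\sqrt N$ remains. It matters only when $N\le M^2$. Fix a separating query for each pair of concepts. An answer string then defines a tournament on $C$: the winner of a pair is the concept consistent with the answer, or a fixed one of the two if neither is.

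The target beats every other concept, so it is the only king of this tournament. (A king is a vertex that reaches every other in at most two steps.) A king among $N$ vertices can be found with $O(\sqrt N\,\mathrm{polylog}\,N)$ quantum edge queries [16]. Each edge query takes two queries to the answer string, and Lemma 5 applies. ∎

Our classes also limit bounds in terms of Castro's general halving dimension. This dimension, $\mathrm{GHdim}(C,P)$, is the least $d$ with the following property. For every $V\subseteq C$ with $|V|\ge2$ and every answer string, some $d$ of its answers together rule out at least half of $V$. Below, tildes hide factors polylogarithmic in $n$.

**Theorem 16.** *For all large $n$ there are $M=\tilde O(n^2)$ and an identifiable class $C$ with*
$$\mathrm{GHdim}(C,P_M)=\tilde O(n),\qquad\log|C|=\tilde O(n),\qquad QC(C,P_M)=\tilde\Omega(n^2).$$

*Proof.* Apply Theorem 9 to $G_n$, with the cover from the proof of Theorem 10 for $r=1$. This gives the bounds on $M$, $|C|$ and $QC$. Every concept specifies at most $W=\lceil\ell n\log^c n\rceil+16J=\tilde O(n)$ positions.

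Let $V\subseteq C$ with $|V|\ge2$, and let $p_j^b$ be the fraction of $V$ with value $b$ at position $j$. Pairwise conflict gives $\sum_jp_j^0p_j^1\ge1/4$, while $\sum_j(p_j^0+p_j^1)\le W$. Hence some $j$ has $\min\{p_j^0,p_j^1\}\ge1/(4W)$. Either answer at that position rules out at least this fraction of $V$.

Repeating the choice on the survivors rules out half of $V$ within $3W$ steps. So $\mathrm{GHdim}(C,P_M)\le3W$. ∎

For these classes, the bound of [10, Thm. 14] would be $\tilde O(n^{3/2})$ if it applied, so it does not extend to all two-answer protocols. Up to polylogarithmic factors, the best quantum strategy here is to ask every query once, classically.
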